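\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\title{Multilevel Monte Carlo when the order of the variables is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the integration over $[0,1]^d$ of a function $f$ whose truncation dimension is at most $K$ for some unknown order of its variables, where $2\le K\le d$. Re-evaluating $f$ is assumed to cost one unit per modified variable. If $|f|\le1$, the optimal worst-case cost of achieving mean square error $\epsilon^2$, for $\epsilon\le1/100$, is shown to be $K\epsilon^{-2}+d\min(\epsilon^{-2},K^{1/3}\epsilon^{-4/3})$, up to factors polylogarithmic in $d/\epsilon$. The lower bound holds for all adaptive randomized algorithms. The upper bound is obtained by learning an order from weighted Shapley effects and then applying multilevel Monte Carlo. The optimal cost is also found, up to such factors, under the condition $\|f\|_p\le1$, for every $p\ge2$. For $p=2$, it has the order $d\epsilon^{-2}$ of standard Monte Carlo, even when $K=2$.
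\end{abstract}

\section{Introduction}
Simulation models often have many random inputs, of which only a few matter much. Variance reduction methods can exploit this by redrawing the important inputs frequently and the others rarely. To do so, they need to be told which inputs are important. This paper determines what it costs not to be told.

Let $f$ be a square-integrable function on $[0,1]^d$, and let $U$ be uniformly distributed on $[0,1]^d$. The goal is to estimate $E(f(U))$. The truncation dimension $d_t$ \citep{CMO1997,Owen2003} measures how well $f$ is approximated by functions of its first variables. Building on the multilevel Monte Carlo (MLMC) method of \citet{Giles2008}, \citet{Kahale2021} achieves variance $\epsilon^2$ at cost $O(d+\ln(d)d_t\epsilon^{-2})$ when $\var(f(U))\le1$, provided that redrawing the first $i$ variables and updating $f$ costs $O(i)$. He also gives a lower bound of order $d+d_t\var(f(U))\epsilon^{-2}$ for a class of MLMC estimators. But $d_t$ depends on how the variables are numbered, and a permutation can move it from $1$ to $d$. Let $d_*$ be its minimum over all orders. Can $d_t$ be replaced by $d_*$ when the best order is unknown?

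I am not aware of previous work on this question. The randomized dimension reduction method \citep{Kahale2020} tunes its redrawing rates by a pilot simulation, for a given order. The optimal randomized algorithms of \citet{BG2012} and \citet{DG2013} are designed for smooth functions with known weights on the variables. Dimension-adaptive quadrature \citep{GG2003} searches for important variables using error indicators. For additive functions, the question resembles stratified sampling with unknown variances \citep{CM2011}. In general, interactions make it harder, since the usefulness of a variable depends on which others are placed early.

Variables are commonly ranked by their total effects \citep{Sobol2001} or their Shapley effects \citep{Owen2014}. Section~\ref{se:examples} shows that both rankings can miss $d_*$ by a factor of order $d^{1/3}$, even when the effects are known exactly. Minimizing $d_t$ is a submodular linear ordering problem, which can be approximated within a factor $2$ given exact values of the submodular function \citep{ITT2012}. In property testing, \citet{BCELR2018} and \citet{ITW2021} use polynomially many evaluations to test, in a relaxed sense, whether a Boolean function is close to a function of few variables. The former use submodular minimization, and the latter use Shapley effects under the name of normalized influences. In integration, the search for an order is charged to the same budget as the simulation, so its precise cost matters.

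Throughout, changing one variable and updating $f$ costs one unit. This is the natural form of Kahal\'e's cost assumption when no order is singled out. Suppose that $\|f\|_p\le1$ and $d_*\le K$, where $2\le p\le\infty$ and $2\le K\le d$. The main result is that, for $\epsilon\le1/100$, the optimal worst-case cost of achieving mean square error $\epsilon^2$ is
\begin{equation}\label{eq:main}
K\epsilon^{-2}+d\epsilon^{-2}\min(1,K\epsilon^2)^{\gamma},\qquad\text{where }\gamma=\frac{p-2}{3p-4},
\end{equation}
up to factors polylogarithmic in $d/\epsilon$. The first term is the one already present when the order is known. The second is the price of not knowing it. For bounded functions and $K\epsilon^2\le1$, this price is $dK^{1/3}\epsilon^{-4/3}$, and it is dominated by the first term exactly when $\epsilon\le Kd^{-3/2}$. For $p=2$, no algorithm improves on standard Monte Carlo by more than a constant factor in the worst case.

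Section~\ref{se:order} describes an algorithm that learns an order. Its only parameter is a budget. For bounded $f$ and a large enough budget, polynomial in $d$ and $1/\var(f(U))$, the expected truncation dimension of the order is $O(d_*)$. Section~\ref{se:MLMC} combines this algorithm with MLMC to prove the upper bound in \eqref{eq:main}. The first term is multiplied by $\ln(d)$, as for a known order, and the second by $\ln^5(d/\epsilon)$. Section~\ref{se:lowerBound} proves the lower bound, without logarithmic loss, for all adaptive randomized algorithms. Section~\ref{se:examples} gives two examples. The constants are large, and no attempt is made to optimize them or the power of the logarithm.

\section{Preliminaries}
Assume that $d\ge2$ and $\var(f(U))>0$. Let $[d]=\{1,\dots,d\}$ and $\|f\|_p=\|f(U)\|_{L^p}$. For $2\le p\le\infty$, set
\[
\alpha:=\frac{p-2}{2p-2},\qquad \gamma:=\frac{\alpha}{1+\alpha}=\frac{p-2}{3p-4},
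\]
with $\alpha=1/2$ and $\gamma=1/3$ if $p=\infty$. All constants, including those in the $O(\cdot)$ notation, are absolute.

\subsection{The ANOVA decomposition and the best order}
For $S\subseteq[d]$ and $u,v\in[0,1]^d$, let $(u_S,v)$ be the vector that agrees with $u$ on $S$ and with $v$ elsewhere. Let $V$ be an independent copy of $U$. A square-integrable function $h$ has an ANOVA decomposition $h=\sum_{Y\subseteq[d]}h_Y$ into orthogonal terms, with $E(h(U)|U_S)=\sum_{Y\subseteq S}h_Y(U)$. Write $\sigma_Y^2=\var(h_Y(U))$. The variance left unexplained by the variables in $S$ is \citep{Sobol2001}
\[
D_h(S):=\sum_{Y\not\subseteq S}\sigma_Y^2=\|h(U)-E(h(U)|U_S)\|_2^2=\tfrac12E\big((h(U)-h(U_S,V))^2\big).
\]
These three expressions show, respectively, that $D_h(S)$ decreases as $S$ grows, that
\begin{equation}\label{eq:triangle}
D_f(S)\le2D_h(S)+2\|f-h\|_2^2,
\end{equation}
and that $D_h\le D_f$ if $h$ is a $1$-Lipschitz function of $f$.

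An \emph{order} $\pi$ is a list of the $d$ variables. Let $\pi[j]$ be the set of its first $j$ entries, and let
\[
W(\pi):=\sum_{j=0}^{d-1}D_f(\pi[j]).
\]
The truncation dimension of $f$ in the order $\pi$ is $d_t(\pi)=W(\pi)/\var(f(U))$ \citep[Proposition~2.3]{Kahale2021}. Let $W_*=\min_\pi W(\pi)$ and $d_*=W_*/\var(f(U))$. For every $\pi$,
\begin{equation}\label{eq:trivial}
\var(f(U))\le W_*\le W(\pi)\le d\,\var(f(U)).
\end{equation}
For $\lambda>0$, define
\[
\Phi_h(\lambda):=\min_{S\subseteq[d]}\big(D_h(S)+\lambda|S|\big).
\]
The function $\Phi_h$ is increasing, and $\Phi_h(c\lambda)\le c\Phi_h(\lambda)$ for $c\ge1$. Proposition~\ref{pr:Phi} bounds $\Phi_f$ in terms of the best order.

\begin{proposition}\label{pr:Phi}
We have $\Phi_f(\lambda)\le2\sqrt{W_*\lambda}$ for $\lambda>0$, and
\[
\sum_{\lambda\in\{4^r:r\in\mathbb Z\}}\frac{\Phi_f(\lambda)^2}{\lambda}\le26W_*.
\]
\end{proposition}
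\begin{proof}
Let $\pi$ be an optimal order. Set $D_j=D_f(\pi[j])$ for $j<d$, and $D_j=0$ for $j\ge d$. For every $j\ge0$, we have $\Phi_f(\lambda)\le D_j+\lambda j$ and, by monotonicity, $(j+1)D_j\le W_*$. Taking $j=\lfloor\sqrt{W_*/\lambda}\rfloor$ gives the first bound.

For each $\lambda$, now let $j$ be the smallest nonnegative integer with $D_j\le\lambda(j+1)$. If $j=0$, then $\lambda\ge D_0$ and $\Phi_f(\lambda)\le D_0$. These values of $\lambda$ contribute at most $4D_0/3$ to the sum. If $j\ge1$, then $\Phi_f(\lambda)\le3\lambda j$, and $\lambda i<D_{i-1}$ for $1\le i\le j$. Hence
\[
\frac{\Phi_f(\lambda)^2}{\lambda}\le9\lambda j^2\le18\sum_{i\ge1}\lambda i\,{\bf1}\{\lambda i<D_{i-1}\}.
\]
Summing the geometric series in $\lambda$ shows that these values contribute at most $24\sum_{i\ge1}D_{i-1}=24W_*$. Finally, $D_0\le W_*$.
\end{proof}

\subsection{Weighted Shapley effects}
Given positive weights $w=(w_1,\dots,w_d)$, let $w(Y)=\sum_{i\in Y}w_i$. The weighted Shapley effects of $h$ are
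\[
\phi_i(w):=\sum_{Y\ni i}\frac{w_i}{w(Y)}\sigma_Y^2,\qquad i\in[d].
\]
They are weighted Shapley values in the sense of \citet{KS1987}. Equal weights give the Shapley effects of \citet{Owen2014}. For any $S\subseteq[d]$,
\[
\sum_{i\notin S}\phi_i(w)=\sum_{Y\ne\emptyset}\frac{w(Y\setminus S)}{w(Y)}\sigma_Y^2\le D_h(S).
\]
Bounding the terms with $i\in S$ by $a$ and minimizing over $S$ shows that, for all weights $w$ and all $a>0$,
\begin{equation}\label{eq:duality}
\sum_{i=1}^d\min(\phi_i(w),a)\le\Phi_h(a).
\end{equation}

\subsection{The cost model and a reminder on MLMC}
An algorithm evaluates $f$ at successive points, which may depend on its own random choices and on the values already seen. The first evaluation costs $d$. Each later one costs the number of components in which the new point differs from the previous one. In particular, the cost bounds the number of distinct evaluations.

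If $f(u)=g(\sum_i\zeta_i(u_i))$, where $g$ and the $\zeta_i$'s can be computed in constant time, the time spent evaluating $f$ is proportional to this cost. Section~\ref{se:examples} gives a queueing example where the two differ by a factor $O(\ln d)$. Standard Monte Carlo achieves variance $\epsilon^2$ at cost $d\lceil\epsilon^{-2}\rceil$ when $\|f\|_2\le1$.

I will use the following result.

\begin{proposition}[{\citealp[Theorem~3.1]{Kahale2021}}]\label{pr:Kahale}
For every order $\pi$, there is an unbiased MLMC estimator of $E(f(U))$ with variance at most $16LW(\pi)/d$, where $L=\lceil\log_2d\rceil$. It draws one random point $U'$ and, for $1\le l\le L$, evaluates $f$ at no more than $2\lceil2^{-l}d/L\rceil$ points that differ from $U'$ only in variables among the first $2^l$ of $\pi$.
\end{proposition}

If the levels $l$ are processed in increasing order, the cost of this estimator is at most $d+\sum_{l=1}^L2^{l+1}(1+2^{-l}d/L)\le11d$.

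\section{The ordering algorithm}\label{se:order}
The algorithm has one parameter $T=4^J$, where $J$ is a positive integer. Set $\Lambda=\lceil2\ln(dT)\rceil$. The algorithm is built in three steps. The first tests which weighted Shapley effects exceed a threshold $\lambda$. The second repeats this test with changing weights to find a set that nearly attains $\Phi_h(\lambda)$. The third concatenates such sets into an order.

In Sections~\ref{sub:test} and~\ref{sub:select}, $h$ is a function with $|h|\le B$, where $B>0$ is known, and
\[
\lambda:=4B^2/T.
\]

\subsection{Testing the weighted Shapley effects}\label{sub:test}
Like the estimators of \citet{SNS2016} and \citet{Goda2021}, the test handles all variables at once by changing them one at a time in a random order. An average of $T$ bounded samples guarantees an additive precision of order $B^2T^{-1/2}$, whereas effects of order $B^2/T$ must be detected here. The test therefore uses nested sampling at several scales, in the spirit of Levin's work investment strategy \citep{Goldreich2017}.

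Fix weights $w$. Let $\tau_1,\dots,\tau_d$ be independent exponential random variables with rates $w_1,\dots,w_d$, independent of $U$ and $V$. Set $R_i=\{j:\tau_j>\tau_i\}$ and
\[
Z_i:=\frac{h(U_{R_i\cup\{i\}},V)-h(U_{R_i},V)}{2B},\qquad\Delta_i:=E(Z_i\,|\,U,\tau).
\]
Then $|Z_i|\le1$. All the $Z_i$'s can be calculated at cost at most $2d$, by starting from $V$ and copying the components of $U$ in decreasing order of the $\tau_i$'s. Since
\[
2B\Delta_i=\sum_{Y:\,i\in Y\subseteq R_i\cup\{i\}}h_Y(U),
\]
and since $\tau_i=\min_{j\in Y}\tau_j$ with probability $w_i/w(Y)$ when $i\in Y$, orthogonality gives
\begin{equation}\label{eq:Delta}
T\,E(\Delta_i^2)=\phi_i(w)/\lambda.
\end{equation}

A \emph{trial of level $s$} draws $U$ and $\tau$ once, and averages each $Z_i$ over $M_s=\lceil8\cdot4^s\ln(2T)\rceil$ independent copies of $V$. Variable $i$ scores a point if its average $\bar Z_{i,s}$ satisfies $|\bar Z_{i,s}|>2^{-s}$. The test performs $\Lambda4^{J-s}$ trials of level $s$, for $1\le s\le J$, all independent. It returns the set $H$ of variables with at least $12\Lambda$ points in total.

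Say that the test is \emph{correct} if $\phi_i(w)>\lambda$ for every $i\in H$, and $\phi_i(w)<256\lambda$ for every $i\notin H$.

\begin{lemma}\label{le:test}
The test costs $O(dT\Lambda\ln^2T)$ and is correct with probability at least $1-de^{-2\Lambda}$.
\end{lemma}
\begin{proof}
The cost is at most $2d\sum_{s=1}^J\Lambda4^{J-s}M_s=O(dT\Lambda\ln^2T)$.

Fix $i$. Its score $N_i$ is a sum of independent Bernoulli random variables, with mean
\[
\mu_i=\Lambda T\sum_{s=1}^J4^{-s}P(|\bar Z_{i,s}|>2^{-s}).
\]
By Hoeffding's inequality, applied conditionally on $(U,\tau)$,
\[
P(|\bar Z_{i,s}-\Delta_i|\ge2^{-s}/2)\le2\exp(-M_s4^{-s}/8)\le1/T.
\]
Therefore
\begin{equation}\label{eq:sandwich}
P(2^{-s}<2|\Delta_i|/3)-\frac1T\le P(|\bar Z_{i,s}|>2^{-s})\le P(2^{-s}<2|\Delta_i|)+\frac1T.
\end{equation}
For $0\le x\le1$, we have
\[
\sum_{s=1}^J4^{-s}{\bf1}\{2^{-s}<2x\}\le\frac{16x^2}{3},\qquad
\sum_{s=1}^J4^{-s}{\bf1}\{2^{-s}<2x/3\}\ge\frac{x^2}{9}-\frac1{4T}.
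\]
The first bound is a geometric sum. The second is trivial if $2x/3\le2^{-J}$. Otherwise, it holds because the smallest $s\ge1$ with $2^{-s}<2x/3$ satisfies $s\le J$ and $2^{-s}\ge x/3$. Combining these bounds with \eqref{eq:Delta}, \eqref{eq:sandwich} and $\sum_{s\ge1}4^{-s}=1/3$ yields
\[
\frac{\phi_i(w)}{9\lambda}-\frac7{12}\le\frac{\mu_i}{\Lambda}\le\frac{16\phi_i(w)}{3\lambda}+\frac13.
\]
If $\phi_i(w)\le\lambda$, then $\mu_i\le6\Lambda$, and the Chernoff bound gives $P(N_i\ge12\Lambda)\le e^{-2\Lambda}$. If $\phi_i(w)\ge256\lambda$, then $\mu_i\ge24\Lambda$, and $P(N_i<12\Lambda)\le e^{-\mu_i/8}\le e^{-3\Lambda}$. A union bound over $i$ completes the proof.
\end{proof}

\subsection{Selecting a set of variables}\label{sub:select}
The selection procedure starts with all weights equal to $1$ and performs $\lceil\log_2(2d)\rceil$ rounds. In each round, it runs a fresh test with the current weights, and halves the weight of every variable returned. Its output is the set $S$ of variables returned at least once.

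Halving the weight of a variable passes part of its effect to the variables it interacts with. A similar multiplicative rule is used for bipartite matching by \citet{AZM2018}, and the objective $D_h(S)+\lambda|S|$ is of the type minimized by \citet{BCELR2018}. Lemma~\ref{le:select} shows that logarithmically many crude tests suffice to minimize it within a constant factor.

\begin{lemma}\label{le:select}
If the tests in all rounds are correct, then
\[
\lambda|S|\le2\Phi_h(\lambda)\qquad\text{and}\qquad D_h(S)\le2^{10}\Phi_h(\lambda).
\]
\end{lemma}
\begin{proof}
In one round, each $w(Y)$ is multiplied by a number in $[1/2,1]$. Thus $\phi_i$ is multiplied by a number in $[1/2,1]$ if $i$ is returned, and by a number in $[1,2]$ if it is not. Let $w$ now denote the final weights, and let $R$ be the set of variables returned in every round.

Let $i\in S$, and consider the last round in which $i$ is returned. Then $\phi_i$ exceeds $\lambda$ before that round, exceeds $\lambda/2$ after it, and does not decrease later. So $\phi_i(w)>\lambda/2$. By \eqref{eq:duality},
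\[
\frac\lambda2|S|\le\Phi_h(\lambda/2)\le\Phi_h(\lambda).
\]

Let $i\notin R$, and consider the last round in which $i$ is not returned. Then $\phi_i$ is less than $256\lambda$ before that round, less than $512\lambda$ after it, and does not increase later. So $\phi_i(w)<512\lambda$.

If $Y\not\subseteq S$, then $Y$ contains a variable of weight $1$, so $w(Y)\ge1$. Each variable of $R$ has weight at most $1/(2d)$, so $w(Y\cap R)\le1/2$. Hence $w(Y\setminus R)\ge w(Y)/2$. Using \eqref{eq:duality} again,
\[
D_h(S)\le2\sum_{Y\ne\emptyset}\frac{w(Y\setminus R)}{w(Y)}\sigma_Y^2=2\sum_{i\notin R}\phi_i(w)\le2\Phi_h(512\lambda)\le2^{10}\Phi_h(\lambda).\qedhere
\]
\end{proof}

\subsection{Building the order}
For $0\le r\le J$, set
\[
B_r:=2^{J-r},\qquad\lambda_r:=4B_r^2/T=4^{1-r},\qquad f_r:=\max(-B_r,\min(f,B_r)).
\]
Let $S_0=\emptyset$. For $1\le r\le J$, let $S_r$ be the output of the selection procedure for $h=f_r$ and $B=B_r$. The order $\hat\pi$ lists the variables of $S_1$, then those of $S_2$ not yet listed, and so on up to $S_J$, followed by the remaining variables.

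Ordering by approximate minimizers of a penalized objective follows an idea from scheduling \citep{Sidney1975}. Clipping $f$ at a level tied to the threshold lets the same algorithm serve for every $p$.

\begin{theorem}\label{th:order}
The ordering algorithm costs $O(dT\ln^5(dT))$. There is an absolute constant $C$ such that, for every $p\in[2,\infty]$ with $\|f\|_p\le1$,
\begin{equation}\label{eq:order}
E(W(\hat\pi))\le C\left(W_*+d\left(\frac{W_*}{T}\right)^{\alpha}\right).
\end{equation}
In particular, if $|f|\le1$ and $T\ge d^2/W_*$, then $E(d_t(\hat\pi))\le2Cd_*$.
\end{theorem}
\begin{proof}
The algorithm performs $J\lceil\log_2(2d)\rceil\le Td$ tests. Lemma~\ref{le:test} gives the bound on the cost. Applied to each test conditionally on the previous ones, it also shows that some test is incorrect with probability at most $Td^2e^{-2\Lambda}\le1/d$. By \eqref{eq:trivial}, this event contributes at most $W_*$ to $E(W(\hat\pi))$. Assume from now on that all tests are correct.

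Write $\Phi=\Phi_f$ and $e_r=\|f-f_r\|_2^2$. The sequence $e_r$ is increasing. Clipping is $1$-Lipschitz, so $\Phi_{f_r}\le\Phi$. Lemma~\ref{le:select} and \eqref{eq:triangle} give, for $1\le r\le J$,
\begin{equation}\label{eq:Sr}
|S_r|\le\frac{2\Phi(\lambda_r)}{\lambda_r},\qquad D_f(S_r)\le2^{11}\Phi(\lambda_r)+2e_r.
\end{equation}
These bounds hold for $r=0$ as well. Indeed, $\var(f(U))\le1$ and $\lambda_0=4$, so the minimum defining $\Phi(\lambda_0)$ is attained at the empty set.

Fix $q\in\{0,\dots,J\}$, and let $a_r=|S_0\cup\dots\cup S_r|$. For $1\le r\le q$, there are at most $|S_r|$ integers $j$ with $a_{r-1}\le j<a_r$, and for each of them $\hat\pi[j]\supseteq S_{r-1}$. For $j\ge a_q$, we have $\hat\pi[j]\supseteq S_q$. Since $a_0=0$, it follows from \eqref{eq:Sr} that
\[
W(\hat\pi)\le2^{11}\sum_{r=1}^q|S_r|\Phi(4\lambda_r)+2^{11}d\,\Phi(\lambda_q)+2de_q.
\]
Moreover, $|S_r|\Phi(4\lambda_r)\le8\Phi(\lambda_r)^2/\lambda_r$. By Proposition~\ref{pr:Phi},
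\begin{equation}\label{eq:Wq}
W(\hat\pi)\le26\cdot2^{14}W_*+2^{13}dB_q\sqrt{W_*/T}+2de_q.
\end{equation}

It remains to choose $q$. Let $\rho=(W_*/T)^\alpha$. If $\rho\ge\min(1,W_*)$, then $W(\hat\pi)\le d\var(f(U))\le d\rho$ by \eqref{eq:trivial}, and there is nothing more to prove. Otherwise, $p>2$ and $W_*<T$. Set $b=(T/W_*)^{1/(2p-2)}$, with $b=1$ if $p=\infty$. Then $b\ge1$ and
\[
b\sqrt{W_*/T}=\rho<\min(1,W_*)\le\sqrt{W_*},
\]
so that $b<\sqrt T=B_0$. We can thus choose $q$ with $b\le B_q<2b$. Then $B_q\sqrt{W_*/T}\le2\rho$. If $p=\infty$, then $e_q=0$. If $p<\infty$, then
\[
e_q\le E\big(f(U)^2{\bf1}\{|f(U)|>b\}\big)\le b^{2-p}=\rho.
\]
Substituting in \eqref{eq:Wq} proves \eqref{eq:order}. The last assertion is the case $\alpha=1/2$.
\end{proof}

Each trial sorts $d$ numbers, and each test has at most $\Lambda T$ trials. Hence, apart from updating $f$, the algorithm performs $O(dT\ln^5(dT))$ elementary operations.

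\section{The MLMC algorithm}\label{se:MLMC}
Run the ordering algorithm once. Then let $\hat\mu$ be the average of $n$ copies of the estimator of Proposition~\ref{pr:Kahale} for the order $\hat\pi$, independent given $\hat\pi$. These copies use $f$ itself, without clipping. Theorem~\ref{th:upper} gives the upper bound in \eqref{eq:main}. Note that $\|f\|_p\le1$ implies $W_*\le d_*$, so the theorem applies whenever $d_*\le K$.

\begin{theorem}\label{th:upper}
Let $p\in[2,\infty]$, and assume that $\|f\|_p\le1$. The estimator $\hat\mu$ is unbiased, costs $O(dn+dT\ln^5(dT))$, and satisfies
\begin{equation}\label{eq:var}
\var(\hat\mu)\le\frac{16C\lceil\log_2d\rceil}{n}\left(\frac{W_*}{d}+\left(\frac{W_*}{T}\right)^\alpha\right).
\end{equation}
Given $p$, a bound $K\ge\max(2,W_*)$ and $0<\epsilon\le1$, an unbiased estimate of $E(f(U))$ with variance at most $\epsilon^2$ can be obtained at cost
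\[
O\Big(\ln(d)K\epsilon^{-2}+\ln^5(d/\epsilon)\,d\epsilon^{-2}\min(1,K\epsilon^2)^\gamma\Big).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:Kahale}, $E(\hat\mu|\hat\pi)=E(f(U))$. Hence $\hat\mu$ is unbiased, and
\[
\var(\hat\mu)=E(\var(\hat\mu|\hat\pi))\le\frac{16\lceil\log_2d\rceil}{nd}E(W(\hat\pi)).
\]
Theorem~\ref{th:order} gives \eqref{eq:var} and the cost of $\hat\mu$.

If $K\epsilon^2>1$, standard Monte Carlo meets the last bound. Otherwise, let $T_0=\epsilon^{-2}(K\epsilon^2)^\gamma$, so that $K\le T_0\le\epsilon^{-2}$. Since $\alpha(1-\gamma)=\gamma$, we have $\epsilon^{-2}(K/T_0)^\alpha=T_0$. Let $T$ be the smallest power of $4$ with $T\ge T_0$, and let
\[
n=\big\lceil16C\lceil\log_2d\rceil(K\epsilon^{-2}/d+T_0)\big\rceil.
\]
Then \eqref{eq:var} gives $\var(\hat\mu)\le\epsilon^2$, and the cost is $O(\ln(d)K\epsilon^{-2}+dT_0\ln^5(d/\epsilon))$.
\end{proof}

The values of $p$ and $K$ serve only to set the budgets $T$ and $n$. For $p>2$ and fixed $d$ and $K$, the second term of the cost is $o(\epsilon^{-2})$ as $\epsilon$ goes to $0$. The leading term is then the same as in Kahal\'e's bound for the best order.

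\section{The lower bound}\label{se:lowerBound}
Fix $p\in[2,\infty]$ and $2\le K\le d$. Let $\mathcal F$ be the class of functions $f$ on $[0,1]^d$ with $\|f\|_p\le1$, positive variance and $d_*\le K$. The algorithms in this section may be adaptive, randomized and biased, and may depend on $d$, $p$, $K$ and $\epsilon$.

The proof uses bumps with random signs, a technique that goes back to \citet{Bakhvalov1959}. Here each bump is a thin slab, orthogonal to a random coordinate axis. A few slabs keep $d_*$ small, but an algorithm must try many values of every variable to find them. Let $\chi(x)=1$ for $x\le1/2$, and $\chi(x)=-1$ otherwise.

\begin{lemma}\label{le:lower}
Let $N\ge d$ and $m=\lceil4N/d\rceil$. If an algorithm has expected cost at most $N$ for every $f\in\mathcal F$, then for some $f\in\mathcal F$ its mean square error is at least
\[
\frac1{768m}\max\left(\frac Kd,\ \min\left(1,\frac Km\right)^\alpha\right).
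\]
\end{lemma}
\begin{proof}
Note that $m\ge4$. Let $k$ be an integer with $1\le k\le m/2$, to be chosen at the end. Set $\beta=1-2/p$ and
\[
v:=\frac18\min\left(\Big(\frac km\Big)^\beta,\ \frac K{\min(k,d)}\right),\qquad A:=\sqrt{\frac{vm}k}.
\]

\emph{The functions.} Partition $[0,1]$ into $m$ intervals of equal length. A \emph{slab of direction $i$} is a set $\{u\in[0,1]^d:u_i\in I\}$, where $I$ is one of these intervals. Draw slabs $C_1,\dots,C_k$ uniformly without replacement among the $dm$ slabs, and draw independent uniform signs $s_1,\dots,s_k$. Let $g(u)=As_a$, where $a$ is the smallest index with $u\in C_a$, and let $g(u)=0$ if there is no such index. Define
\[
f(u):=\tfrac12\big(\chi(u_1)+g(u)\big).
\]

We check that $f\in\mathcal F$. First, $\|g\|_2^2\le A^2k/m=v$ and
\[
\|g\|_p\le A(k/m)^{1/p}=\sqrt{v(m/k)^\beta}\le1/2.
\]
Hence $\|f\|_p\le1$ and $\var(f(U))\ge(1-\|g\|_2)^2/4\ge1/16$. Let $\pi$ list variable $1$, then the directions of the slabs without repetition, then the other variables. We have $D_f(\pi[j])\le v/4$ for $j\ge1$, and $D_f(\pi[j])=0$ for $j>k$. Thus
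\[
d_t(\pi)\le1+4v\min(k,d)\le1+K/2\le K.
\]
The same bounds apply to the function $f^{(a)}$ obtained by omitting the slab $C_a$, so $f^{(a)}\in\mathcal F$.

\emph{Each slab is likely to be missed.} An evaluation of cost $c$ lies in at most $c$ slabs that contain no earlier evaluation point. So the number of slabs visited by a run is at most its cost. Let $G_a$ be the event that the run on $f$ does not visit $C_a$. Since $f=f^{(a)}$ outside $C_a$, this event occurs whenever the run on $f^{(a)}$, with the same internal randomness, does not visit $C_a$. Given the other slabs, $C_a$ is uniform among $dm-k+1\ge3N$ slabs and is independent of the latter run. That run has expected cost at most $N$. Hence $P(G_a)\ge2/3$.

\emph{Missed slabs cause errors.} Let $y_a$ be the volume of $C_a\setminus\bigcup_{b<a}C_b$. Two distinct slabs intersect in volume at most $m^{-2}$, so $y_a\ge1/m-k/m^2\ge1/(2m)$. The error of the algorithm on $f$ is
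\[
\xi=\text{output}-\frac A2\sum_{a=1}^ks_ay_a,
\]
which we may assume to be square-integrable. Flipping $s_a$ changes $f$ only on $C_a$. It therefore leaves the event $G_a$ unchanged and, on $G_a$, leaves the whole run unchanged. It follows that the random variables $\eta_a=s_a{\bf1}_{G_a}$ are orthogonal, and that
\[
E(\eta_a^2)=P(G_a),\qquad E(\xi\eta_a)=-\frac A2E(y_a{\bf1}_{G_a})\le-\frac A{4m}P(G_a).
\]
By Bessel's inequality,
\[
E(\xi^2)\ge\frac{A^2}{16m^2}\sum_{a=1}^kP(G_a)\ge\frac{A^2k}{32m^2}=\frac v{32m}.
\]
This is an average over functions of $\mathcal F$, so one of them has mean square error at least $v/(32m)$.

\emph{Choice of $k$.} Taking $k=\lfloor m/2\rfloor\ge m/3$ gives $v\ge K/(24d)$. Alternatively, let $x=K^{1-\alpha}m^\alpha\ge1$, and take $k=\min(\lfloor m/2\rfloor,\lfloor x\rfloor)$. Then $\min(m,x)/3\le k\le x$. Since $\beta(1-\alpha)=\alpha$,
\[
\Big(\frac km\Big)^\beta\ge\frac13\min\Big(1,\frac Km\Big)^\alpha\qquad\text{and}\qquad\frac K{\min(k,d)}\ge\frac Kx=\Big(\frac Km\Big)^\alpha.
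\]
Thus $v\ge\min(1,K/m)^\alpha/24$. The better of the two choices proves the lemma.
\end{proof}

Theorem~\ref{th:lower} gives the lower bound in \eqref{eq:main}.

\begin{theorem}\label{th:lower}
Let $p\in[2,\infty]$, $2\le K\le d$ and $0<\epsilon\le1/100$. If an algorithm has mean square error at most $\epsilon^2$ and expected cost at most $N$ for every $f\in\mathcal F$, then
\[
N\ge\frac1{7680}\Big(K\epsilon^{-2}+d\epsilon^{-2}\min(1,K\epsilon^2)^\gamma\Big).
\]
\end{theorem}
\begin{proof}
If $N<d$, Lemma~\ref{le:lower} applies with $d$ in place of $N$ and $m=4$. It gives $\epsilon^2\ge2^{-1/2}/3072>10^{-4}$, a contradiction. Hence $N\ge d$, and $m=\lceil4N/d\rceil\le5N/d$.

The lemma now gives $768m\ge K\epsilon^{-2}/d$. It also gives $768m\ge\epsilon^{-2}$ if $m\le K$, and $768m^{1+\alpha}\ge K^\alpha\epsilon^{-2}$ if $m>K$. In both cases, $768m\ge\epsilon^{-2}\min(1,K\epsilon^2)^\gamma$. Averaging the two lower bounds on $m$ and using $N\ge dm/5$ completes the proof.
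\end{proof}

Corollary~\ref{co:order} shows that the second term in Theorem~\ref{th:order} is also optimal on $\mathcal F$, up to logarithmic factors.

\begin{corollary}\label{co:order}
Let $T\ge K$ be an integer. If an algorithm outputs an order $\pi$ at expected cost at most $dT$ for every $f\in\mathcal F$, then
\[
\sup_{f\in\mathcal F}E(W(\pi))\ge\frac{c\,d}{\ln d}\Big(\frac KT\Big)^\alpha,
\]
where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
Follow the algorithm by $T$ runs of the estimator of Proposition~\ref{pr:Kahale}. The total expected cost is at most $12dT$, and the mean square error of the average is at most $16\lceil\log_2d\rceil E(W(\pi))/(dT)$. Apply Lemma~\ref{le:lower} with $N=12dT$ and $m=48T$.
\end{proof}

\section{Examples}\label{se:examples}
\subsection{Ranking by sensitivity indices}
This example shows why the weights of Section~\ref{sub:select} are needed. Let $k\ge2$ be an integer, and split $d=2k^2+k^3$ variables into sets $P$, $Q$ and $R$ of sizes $k^2$, $k^2$ and $k^3$. With $\chi_Y(u)=\prod_{i\in Y}\chi(u_i)$, let
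\[
f=\frac1k\sum_{i\in Q}\chi_{P\cup\{i\}}+\frac1{\sqrt k}\chi_R.
\]
The summands are the ANOVA terms of $f$. Listing $P$, then $Q$, then $R$ shows that $W_*\le2k^2+d/k\le4k^2$.

The total effect $\sum_{Y\ni i}\sigma_Y^2$ of variable $i$ is $k^{-2}$ on $Q$ and $k^{-1}$ on $R$. Its Shapley effect is less than $k^{-4}$ on $Q$ and equal to $k^{-4}$ on $R$. Ranking by either index thus puts all of $R$ before all of $Q$, and yields an order with $W(\pi)\ge k^3$. Hence $d_t(\pi)\ge kd_*/4$, where $k$ is of order $d^{1/3}$.

\subsection{The peak of a Lindley recursion}
Let $X_0=0$ and $X_i=(X_{i-1}+\zeta_i(U_i))^+$ for $1\le i\le d$, where the $\zeta_i$'s are square-integrable and can be computed in constant time. \citet{Kahale2021} estimates $E(X_d)$, for which the last steps come first in a natural order. Consider instead the peak $f(U)=\max_iX_i$, whose important steps may lie anywhere in the time horizon.

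The peak is the largest sum of consecutive increments $\zeta_i(U_i)$, the empty sum included. Store the increments at the leaves of a balanced binary tree. At each node, keep the sum of the corresponding block and its largest prefix, suffix and interval sums. These four numbers can be recomputed from those of the children in constant time. Thus one unit of cost takes $O(\ln d)$ time.

Changing one increment by $x$ changes $f$ by at most $|x|$. Hence
\[
D_f(S)\le\sum_{i\notin S}D_f([d]\setminus\{i\})\le\sum_{i\notin S}\var(\zeta_i(U_i)).
\]
If $v_1\ge\dots\ge v_d$ are the variances of the increments in decreasing order, it follows that $W_*\le\sum_jjv_j$. Suppose that this sum and $\|f\|_4$ are bounded by known constants. After rescaling $f$, Theorem~\ref{th:upper} applies with $p=4$ and $\gamma=1/4$. It achieves variance $\epsilon^2$ in time $O(\epsilon^{-2}+d\epsilon^{-3/2})$, up to factors polylogarithmic in $d/\epsilon$, without being told which steps are volatile.

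\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2018)]{AZM2018} S.~Agrawal, M.~Zadimoghaddam and V.~Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. \emph{Proceedings of ICML}, 2018.
\bibitem[Bakhvalov(1959)]{Bakhvalov1959} N.~S. Bakhvalov. On the approximate calculation of multiple integrals (in Russian). \emph{Vestnik Moskovskogo Universiteta}, 4, 1959.
\bibitem[Baldeaux and Gnewuch(2012)]{BG2012} J.~Baldeaux and M.~Gnewuch. Optimal randomized multilevel algorithms for infinite-dimensional integration on function spaces with ANOVA-type decomposition. arXiv:1209.0882, 2012.
\bibitem[Blais et~al.(2018)]{BCELR2018} E.~Blais, C.~L. Canonne, T.~Eden, A.~Levi and D.~Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{Proceedings of SODA}, 2018. arXiv:1607.03938.
\bibitem[Caflisch et~al.(1997)]{CMO1997} R.~E. Caflisch, W.~Morokoff and A.~B. Owen. Valuation of mortgage-backed securities using Brownian bridges to reduce effective dimension. \emph{Journal of Computational Finance}, 1, 1997.
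\bibitem[Carpentier and Munos(2011)]{CM2011} A.~Carpentier and R.~Munos. Finite time analysis of stratified sampling for Monte Carlo. \emph{Advances in Neural Information Processing Systems}, 24, 2011.
\bibitem[Dick and Gnewuch(2013)]{DG2013} J.~Dick and M.~Gnewuch. Optimal randomized changing dimension algorithms for infinite-dimensional integration on function spaces with ANOVA-type decomposition. arXiv:1306.2821, 2013.
\bibitem[Gerstner and Griebel(2003)]{GG2003} T.~Gerstner and M.~Griebel. Dimension-adaptive tensor-product quadrature. \emph{Computing}, 71, 2003.
\bibitem[Giles(2008)]{Giles2008} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Goda(2021)]{Goda2021} T.~Goda. A simple algorithm for global sensitivity analysis with Shapley effects. \emph{Reliability Engineering \& System Safety}, 213, 2021. arXiv:2009.00874.
\bibitem[Goldreich(2017)]{Goldreich2017} O.~Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
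\bibitem[Iwata et~al.(2012)]{ITT2012} S.~Iwata, P.~Tetali and P.~Tripathi. Approximating minimum linear ordering problems. \emph{Proceedings of APPROX/RANDOM}, 2012.
\bibitem[Iyer et~al.(2021)]{ITW2021} V.~Iyer, A.~Tal and M.~Whitmeyer. Junta distance approximation with sub-exponential queries. arXiv:2106.00287, 2021.
\bibitem[Kahal\'e(2020)]{Kahale2020} N.~Kahal\'e. Randomized dimension reduction for Monte Carlo simulations. \emph{Management Science}, 66, 2020. arXiv:1708.07466.
\bibitem[Kahal\'e(2021)]{Kahale2021} N.~Kahal\'e. On the effective dimension and multilevel Monte Carlo. arXiv:2111.03561, 2021.
\bibitem[Kalai and Samet(1987)]{KS1987} E.~Kalai and D.~Samet. On weighted Shapley values. \emph{International Journal of Game Theory}, 16, 1987.
\bibitem[Owen(2003)]{Owen2003} A.~B. Owen. The dimension distribution and quadrature test functions. \emph{Statistica Sinica}, 13, 2003.
\bibitem[Owen(2014)]{Owen2014} A.~B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 2, 2014.
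\bibitem[Sidney(1975)]{Sidney1975} J.~B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. \emph{Operations Research}, 23, 1975.
\bibitem[Sobol'(2001)]{Sobol2001} I.~M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. \emph{Mathematics and Computers in Simulation}, 55, 2001.
\bibitem[Song et~al.(2016)]{SNS2016} E.~Song, B.~L. Nelson and J.~Staum. Shapley effects for global sensitivity analysis: theory and computation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 4, 2016.
\end{thebibliography}
\end{document}
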